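# The rank of generically compressed arrays, and degenerate PARAFAC models with a quadratic rank gap

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A Tucker model has the same rank as its core when the loading matrices are of full column rank. This work treats generic loading matrices with far fewer rows than columns. Let an arbitrary real or complex $N$-way core be compressed to size $m\times\dots\times m$, and let the result have rank $s$, with $m$ at least a large constant times $s^{1/(N-1)}$. It is proved that the core differs from an array of rank at most $s$ by an array of small partition rank. For three-way arrays the difference has slice rank $O(s^{3/2}/m)$.

Consequently, a core of rank $r$ whose slices have bounded rank retains the fraction $1-\epsilon$ of its rank at a size $m=O(r^{1/(N-1)})$. This is the smallest possible order. No uniqueness is assumed, and the core may be degenerate. By superposing degenerate cores it is shown that the largest difference between rank and border rank is of order $n^2$ for $n\times n\times n$ arrays, and of order $n^{N-1}$ for each fixed $N\ge3$.

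KEY WORDS: border rank; CANDECOMP; compression; degeneracy; slice rank; Tucker core

## 1. INTRODUCTION

The CANDECOMP/PARAFAC model [1,2] with $s$ factors represents an $N$-way array $\underline X$ by

$$x_{i_1\dots i_N}=\sum_{f=1}^{s}a^1_{i_1f}\cdots a^N_{i_Nf}\tag{1}$$

The smallest possible $s$ is the rank. A degenerate array can be approximated arbitrarily well with fewer factors than its rank.

Paatero [3] constructed degenerate arrays as Tucker models with small sparse cores. His basic core has rank 3 and is a limit of two-factor models. A superposition of two such cores has rank 6 and is a limit of four-factor models. The ranks follow from a rule due to Kruskal [4]: array and core have equal rank if all loading matrices are of full column rank. In an $n\times n\times n$ array this rule accommodates at most $n/2$ copies of the basic core. The format itself allows ranks of order $n^2$, so almost the whole range of ranks lies beyond the rule.

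In this work an approximate form of the rule is proved for generic loading matrices and for ranks up to a constant fraction of the maximum. It shows, for example, that a generic superposition of $k\le cn^2$ basic cores has rank at least $(3-\epsilon)k$, where $c>0$ depends on $\epsilon$ only. The same array is approximated arbitrarily well with $2k$ factors. No polynomial that vanishes on low-rank arrays can give such a bound, because it also vanishes on their limits.

### 1.1. Notation

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $N\ge3$. The symbol $C_N$ denotes a positive constant that depends only on $N$ and may change between occurrences.

A core $\underline G$ of dimensions $P_1\times\dots\times P_N$ is identified with a multilinear form. Given matrices $\mathbf U^p$ of dimensions $m\times P_p$, with rows $\mathbf u^p_i$, the corresponding Tucker model is

$$x_{i_1\dots i_N}=\underline G(\mathbf u^1_{i_1},\dots,\mathbf u^N_{i_N})\tag{2}$$

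The block-diagonal array formed from $k$ copies of $\underline G$ is written $\underline G^{\oplus k}$.

### 1.2. Terminology

Let $K$ be the field generated over $\mathbb Q$ by the elements of $\underline G$. The array (2) is a *generic compression of size $m$* if the elements of all the $\mathbf U^p$ are algebraically independent over $K$. This holds with probability one if they are drawn from a joint density.

The *border rank* is the least number of factors that gives arbitrarily good approximations. A *slice* is the $(N-1)$-way array obtained by fixing one index.

The *partition rank* [5], denoted by prank, is the least number of terms that sum to the array, where each term is an outer product of two arrays on complementary non-empty sets of modes. In the *slice rank*, denoted by srank, one of the two sets in each term must be a single mode. Equivalently, the slice rank is the least total codimension of subspaces $V_1,\dots,V_N$ on whose product the multilinear form vanishes. The two notions coincide for $N=3$.

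### 1.3. Previous work

Large differences between rank and border rank were constructed by de Silva and Lim [6], Allman *et al.* [7], Landsberg and Michałek [8] and Zuiddam [9]. Zuiddam's $n\times n\times n$ arrays have border rank $n$ and rank at least $3n-o(n)$. In all published three-way examples known to the author, the proved difference is $O(n)$. Buczyński and Michałek [10] recently showed that the maximal rank is $n^2/3+O(n^{3/2})$. Thus the maximal rank and the maximal border rank differ by $o(n^2)$. It will be seen that individual arrays behave differently.

Random compression of PARAFAC models has been analyzed through uniqueness conditions [11]. The diagonal core is covered, up to ranks of order $m^2$, by results on generic identifiability [12]. These results do not address degenerate cores. In particular, Kruskal's uniqueness condition forces rank and border rank to be equal [13]. It is also known that high rank, in various senses, persists under suitable restrictions [14–16]. Those results do not give the factor $1-\epsilon$ at the sizes considered here.

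Two ideas in the proof are borrowed. Conditioning on a few variables in order to decouple the others is the device used in correlation rounding [17]; here entropy is replaced by transcendence degree. Obtaining partition rank decompositions by repeated differentiation follows Cohen and Moshkovitz [18]. Related parameter counts for factor matrices appear in recent work on direct sums of generic arrays [19].

## 2. THE RANK OF A COMPRESSED CORE

Compression never increases the rank. The first theorem is a converse that applies to every core.

**Theorem 1.** Let $\underline G$ be any $N$-way array over $\mathbb F$. Let a generic compression of size $m$ have rank $s\ge1$, and put $m_0=s^{1/(N-1)}$. If $m\ge C_Nm_0$, then there is an array $\underline G'$ over $\mathbb F$ with

$$\operatorname{rank}(\underline G')\le s,\qquad \operatorname{prank}(\underline G-\underline G')\le C_N\,s\left(\frac{m_0}{m}+\frac1{m_0}\right)\tag{3}$$

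For $N=3$ one may achieve $\operatorname{srank}(\underline G-\underline G')\le C_3\,s^{3/2}/m$.

The dimensions of the core do not enter these bounds. If the slices of the core have low rank, then the correction term has little influence on the rank.

**Theorem 2.** Let $\underline G$ have rank $r\ge1$ over $\mathbb F$, and let all its slices, in every mode, have rank at most $\Delta$. Let $\underline X$ be a generic compression of size $m$. For each $\epsilon>0$ there is a constant $C=C(N,\Delta,\epsilon)$ such that

$$m\ge Cr^{1/(N-1)}\quad\Longrightarrow\quad(1-\epsilon)r\le\operatorname{rank}(\underline X)\le r\tag{4}$$

For $N=3$ and every $m$,

$$\operatorname{rank}(\underline X)\ge r-C_3\,\Delta\,r^{3/2}/m\tag{5}$$

This covers all cores with a bounded number of non-zero elements per slice. In particular it covers all block-diagonal cores with blocks of bounded size.

### 2.1. Discussion of the assumptions

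The exponent in (4) is optimal, since every array of size $m$ has rank at most $m^{N-1}$.

A correction term in Theorem 1, and a condition on the slices in Theorem 2, are necessary. A three-way core consisting of a single $P\times P$ identity slice has rank $P$, whereas its compression has rank at most $m$.

For $N=4$, partition rank cannot be replaced by slice rank in Theorem 1. The outer product of two $P\times P$ identity matrices compresses to rank at most $m^2$. After any change of slice rank $\delta<P$, its own rank is still at least $(P-\delta)^2$.

### 2.2. The case of small rank

**Lemma 1.** If a generic compression of size $m$ has rank $s<m$, then $\operatorname{rank}(\underline G)=s$.

*Proof.* Suppose that a one-mode unfolding of $\underline G$ has a non-zero minor of order $m$. This minor involves at most $m$ indices of each mode. Hence it is reproduced by some choice of the $\mathbf U^p$, and the corresponding minor of a generic compression is non-zero. This contradicts $s<m$.

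Thus the column space of each one-mode unfolding has dimension below $m$. The generic matrix $\mathbf U^p$ is injective on it, so the compression can be reversed by linear maps. ∎

Consequently, the last assertion of Theorem 1 follows from (3). If $s<m$, take $\underline G'=\underline G$. Otherwise $m_0^2=s\ge m$, so that $1/m_0\le m_0/m$.

## 3. COUNTING PARAMETERS

Let $L\subset\mathbb F$ be a finitely generated extension of $K$. For finite lists $V,W$ of elements of $L$, let $d(V|W)$ be the transcendence degree of $K(V,W)$ over $K(W)$. Vectors are treated as lists of their elements. The number $d(V|W)$ is at most the length of $V$ and does not increase when $W$ is enlarged. It satisfies

$$d(V,V'|W)=d(V|W)+d(V'|W,V)$$

The number of parameters shared by two lists is

$$I(V;V'|W)=d(V|W)-d(V|W,V')$$

It is non-negative and symmetric in $V$ and $V'$, and it obeys the chain rule

$$I(V;V',V''|W)=I(V;V'|W)+I(V;V''|W,V')\tag{6}$$

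For a vector $\mathbf v$ over $L$, define the *tangent space*

$$\tau(\mathbf v|W)=\{D\mathbf v:\ D:L\to L\text{ is a derivation vanishing on }K(W)\}$$

where $D$ acts on each element. This space shrinks when $W$ is enlarged. Its projection on a subset of the coordinates is the tangent space of the corresponding subvector.

**Lemma 2.** The space $\tau(\mathbf v|W)$ has dimension $d(\mathbf v|W)$ over $L$, and it has a basis whose vectors have elements in $K(W,\mathbf v)$.

*Proof.* Choose a transcendence basis of $K(W,\mathbf v)$ over $K(W)$ among the elements of $\mathbf v$, and extend it to a transcendence basis of $L$. In characteristic zero the associated partial derivatives form a basis of the derivations (Reference [20], Chapter VIII). The derivatives of the first group map $K(W,\mathbf v)$ into itself and send $\mathbf v$ to linearly independent vectors. The others vanish on $\mathbf v$. ∎

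## 4. ANALYSIS OF A DECOMPOSITION OF THE COMPRESSED ARRAY

This section proves Theorem 1. If each row of PARAFAC loadings depended only on the corresponding row of $\mathbf U^p$, then one differentiation in each mode would give an $s$-factor model of $\underline G$. In general the loadings depend on all rows at once. It will be shown that most of this dependence disappears when a small set of rows is held fixed.

### 4.1. Extended rows

Take any decomposition (1) of the array (2), and write $\mathbf a^p_i=(a^p_{i1},\dots,a^p_{is})$. Form the *extended rows* $\mathbf v^p_i=(\mathbf u^p_i,\mathbf a^p_i)$, and let $L$ be the field generated by their elements over $K$. The multilinear form

$$\Psi\big((\mathbf u^1,\mathbf a^1),\dots,(\mathbf u^N,\mathbf a^N)\big)=\underline G(\mathbf u^1,\dots,\mathbf u^N)-\sum_{f=1}^s a^1_f\cdots a^N_f$$

has coefficients in $K$, and

$$\Psi(\mathbf v^1_{j_1},\dots,\mathbf v^N_{j_N})=0\quad\text{for all }j_1,\dots,j_N\tag{7}$$

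Set

$$t=\lceil(4Ns)^{1/(N-1)}\rceil,\qquad\Lambda=2Nts$$

The hypothesis of Theorem 1 allows us to assume $m\ge4t$.

Let $W$ be a set of extended rows, and let $U$ be a list of distinct elements of the $\mathbf u$-parts of other rows. Genericity gives $d(U|W)\ge|U|-s|W|$. This has two consequences.

First, let $V,V',W$ be disjoint sets containing at most $2Nt$ extended rows altogether, and let $U$ list the $\mathbf u$-parts of $V$. Then $d(V|W)\le|U|+s|V|$ and $d(V|W,V')\ge|U|-s(|W|+|V'|)$. Hence

$$I(V;V'|W)\le\Lambda\tag{8}$$

Second, if $|W|\le2Nt$, then subadditivity of $d$ gives, for each mode $p$,

$$\sum_{i:\ \mathbf v^p_i\notin W}\big(P_p-d(\mathbf u^p_i|W)\big)\le\Lambda\tag{9}$$

### 4.2. Choosing the rows to be held fixed

Renumber the rows of each mode by independent uniform random permutations. Independently, choose $i_1,\dots,i_N$ uniformly from $\{t+1,\dots,2t\}$. Let $B$ consist of all rows $\mathbf v^p_i$ with $i<i_p$, over all modes, and put $\mathbf w^p=\mathbf v^p_{i_p}$. Define

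$$\delta_p=P_p-d\big(\mathbf u^p_{i_p}\,\big|\,B,(\mathbf w^q)_{q\ne p}\big)\qquad(1\le p\le N)$$

$$J_p=I\big(\mathbf w^p;(\mathbf w^q)_{q\ne1,p}\,\big|\,B,\mathbf w^1\big)\qquad(2\le p\le N)$$

Let $B^1$ be the part of $B$ in the first mode. For each $\mathbf j=(j_2,\dots,j_N)$ in the box $1\le j_p\le i_p$, consider the linear function

$$\psi_{\mathbf j}=\Psi(\,\cdot\,,\mathbf v^2_{j_2},\dots,\mathbf v^N_{j_N})\quad\text{on }\tau(\mathbf w^1|B^1)$$

Call $\mathbf j$ *redundant* if $\psi_{\mathbf j}$ is a linear combination, over $L$, of the other functions of the box. Call $(i_2,\dots,i_N)$ the *corner*.

**Lemma 3.** For some outcome of the random choices, the corner is redundant and

$$\sum_p\delta_p+\sum_pJ_p\le\frac{4N\Lambda}{m}+\frac{2N^2\Lambda}{t^2}\tag{10}$$

*Proof.* Given the indices, the set $B$ and the rows $\mathbf w^q$ with $q\ne p$, the row $\mathbf w^p$ is uniform among at least $m-2t\ge m/2$ rows. By (9), $\mathrm E\,\delta_p\le2\Lambda/m$.

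By (6), $J_p$ is a sum of $N-2$ terms of the form

$$I\big(\mathbf v^p_{i_p};\mathbf v^q_{i_q}\,\big|\,\mathbf v^p_{<i_p},\mathbf v^q_{<i_q},W\big)$$

Here $W$ consists of rows of other modes and does not depend on $i_p$ or $i_q$. Fix the permutations and the other indices, and sum such a term over $i_p$ and $i_q$. Two applications of (6) give

$$I\big(\mathbf v^p_{t+1},\dots,\mathbf v^p_{2t};\ \mathbf v^q_{t+1},\dots,\mathbf v^q_{2t}\,\big|\,\mathbf v^p_{\le t},\mathbf v^q_{\le t},W\big)$$

which is at most $\Lambda$ by (8). Thus $\mathrm E\,J_p\le N\Lambda/t^2$.

Let $V'$ consist of the first $2t$ rows of each of the modes $2,\dots,N$. Differentiating (7) shows that all $\psi_{\mathbf j}$ vanish on $\tau(\mathbf w^1|B^1,V')$. By Lemma 2, their span has dimension at most $I(\mathbf w^1;V'|B^1)$. Summing over $i_1$ and using (6) and (8) shows that the expectation of this number is at most $\Lambda/t$.

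The functions with non-redundant indices are linearly independent. Therefore the expected number of non-redundant indices is at most $\Lambda/t$. Now condition on the first permutation, on $i_1,\dots,i_N$, and on the unordered sets of the first $i_p$ rows for $p\ge2$. This fixes the family of functions, and the corner is uniform among its more than $t^{N-1}$ members. Hence

$$\Pr(\text{corner not redundant})\le\frac{\Lambda}{t^N}=\frac{2Ns}{t^{N-1}}\le\frac12$$

Conditioning on redundancy of the corner at most doubles the expectation of a non-negative quantity. This gives (10). ∎

Fix such an outcome, and put $\Gamma_1=\tau(\mathbf w^1|B)$. If $j_p<i_p$ for all $p\ge2$, then $\psi_{\mathbf j}$ vanishes on $\Gamma_1$, by differentiation of (7). The number of other indices in the box is at most

$$b=(N-1)(2t)^{N-2}$$

Redundancy of the corner therefore gives a relation with at most $b$ coefficients $\lambda_{\mathbf j}\in L$:

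$$\sum_{\mathbf j}\lambda_{\mathbf j}\,\Psi(\boldsymbol\xi,\mathbf v^2_{j_2},\dots,\mathbf v^N_{j_N})=0\quad(\boldsymbol\xi\in\Gamma_1),\qquad\lambda_{\rm corner}=1\tag{11}$$

### 4.3. Differentiating the relation

Let $E$ be the list consisting of $B$, $\mathbf w^1$ and the $\lambda_{\mathbf j}$. For $p\ge2$ put

$$T_p=\tau(\mathbf w^p|E),\qquad\Gamma_p=\tau\big(\mathbf w^p\,\big|\,E,(\mathbf w^q)_{q\ne p}\big)\subset T_p$$

Holding $b$ more scalars fixed lowers a transcendence degree by at most $b$. Hence $\Gamma_p$ has codimension at most $J_p+b$ in $T_p$.

**Lemma 4.** The restriction of $\Psi$ to $\Gamma_1\times\dots\times\Gamma_N$ has partition rank at most $(N-1)!\,(b+\max_pJ_p)$ over $L$.

*Proof.* By Lemma 2, $\Gamma_1$ has a basis $\boldsymbol\xi_\nu$ with elements in $K(E)$.

For $p\ge2$, take a basis of $T_p$ with elements in $K(E,\mathbf w^p)$. Divide it into vectors $\mathbf e^p_\nu$ and $\mathbf f^p_\kappa$, so that the $\mathbf f^p_\kappa$ span a complement of $\Gamma_p$. There are at most $J_p+b$ of the latter. Then $\Gamma_p$ has a basis of the form

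$$\boldsymbol\eta^p_\nu=\mathbf e^p_\nu+\sum_\kappa\theta^p_{\nu\kappa}\mathbf f^p_\kappa,\qquad\theta^p_{\nu\kappa}\in L\tag{12}$$

Choose derivations $D^p_\nu$ that vanish on $K(E)$ and on all $\mathbf w^q$ with $q\ne p$, and that satisfy $D^p_\nu\mathbf w^p=\boldsymbol\eta^p_\nu$. For $q\ne p$, the derivations $D^q_\nu$ annihilate the vectors $\mathbf e^p$ and $\mathbf f^p$. In (12) they act only on the coefficients $\theta$.

Regard the left side of (11), with $\boldsymbol\xi=\boldsymbol\xi_{\nu_1}$, as a polynomial in $\mathbf w^2,\dots,\mathbf w^N$. Its coefficients lie in $K(E)$. It is affine in each argument, and its part of degree $N-1$ is $\Psi(\boldsymbol\xi_{\nu_1},\mathbf w^2,\dots,\mathbf w^N)$. Appending a coordinate 1 to each argument makes it multilinear.

Apply $D^2_{\nu_2},D^3_{\nu_3},\dots,D^N_{\nu_N}$, in this order, to (11). The product rule gives one term for each way of distributing these derivations among the arguments. Let $S_p$ be the set of superscripts of the derivations that act on argument $p$. Since $D^q_\nu\mathbf w^p=0$ for $q\ne p$, a term vanishes unless each non-empty $S_p$ has $p$ as its smallest member. At most $(N-1)!$ terms remain.

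One of them has $S_p=\{p\}$ for all $p$. It equals

$$\Psi(\boldsymbol\xi_{\nu_1},\boldsymbol\eta^2_{\nu_2},\dots,\boldsymbol\eta^N_{\nu_N})\tag{13}$$

In every other term, some $S_p$ has at least two members. By (12), argument $p$ then equals $\sum_\kappa\varphi_\kappa\mathbf f^p_\kappa$, where the scalars $\varphi_\kappa$ depend only on the indices $\nu_q$ with $q\in S_p$. All other arguments depend only on the remaining indices, which include $\nu_1$. As an array in $\nu_1,\dots,\nu_N$, this term has partition rank at most $J_p+b$.

The terms sum to zero, and (13) is the array of the restricted form. The lemma follows. ∎

### 4.4. Recovering a model of the core

Let $V_p\subset L^{P_p}$ be the projection of $\Gamma_p$ on the $\mathbf u$-coordinates. By Lemma 2 and the definition of $\delta_p$, its codimension is at most $\delta_p+b$. Choose a linear map $\boldsymbol\alpha^p:V_p\to L^s$ whose graph lies in $\Gamma_p$, and a linear projection $\pi_p$ of $L^{P_p}$ onto $V_p$. Define

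$$\underline G'(\mathbf u^1,\dots,\mathbf u^N)=\sum_{f=1}^s\ \prod_{p=1}^N\alpha^p_f(\pi_p\mathbf u^p)$$

Since $L\subset\mathbb F$, this is an $s$-factor model over $\mathbb F$.

Let $\underline G^\pi$ be the form $\underline G(\pi_1\,\cdot\,,\dots,\pi_N\,\cdot\,)$. The difference $\underline G-\underline G^\pi$ vanishes on $V_1\times\dots\times V_N$, so its slice rank is at most $\sum_p(\delta_p+b)$. The difference $\underline G^\pi-\underline G'$ is $\Psi$ composed with linear maps into the $\Gamma_p$, so Lemma 4 applies to it. Together with (10), this gives

$$\operatorname{prank}(\underline G-\underline G')\le C_N\left(\frac{ts}{m}+\frac st+t^{N-2}\right)$$

Here $m_0\le t\le C_Nm_0$ and $m_0^{N-2}=s/m_0$. This proves (3), and hence Theorem 1. ∎

## 5. CORES WITH SLICES OF LOW RANK

### 5.1. Removing the correction term

**Lemma 5.** If all slices of $\underline G$ have rank at most $\Delta$, then for every $\underline G'$

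$$\operatorname{rank}(\underline G)\le\operatorname{rank}(\underline G')+2\Delta\operatorname{srank}(\underline G-\underline G')$$

*Proof.* Take a slice decomposition of $\underline G-\underline G'$ with $\delta$ terms. Let $S_p$ be the span of its vectors in mode $p$. Choose a coordinate subspace complementary to $S_p$, and project onto it along $S_p$. Let $\Pi$ denote the application of all these projections. Then $\Pi\underline G=\Pi\underline G'$.

Write $\underline G=\underline G_0+\underline G_1$, where $\underline G_0$ keeps the elements all of whose indices belong to the chosen coordinate subspaces. The array $\underline G_1$ is a sum of at most $\delta$ subarrays of slices, so its rank is at most $\Delta\delta$. Since $\Pi\underline G_0=\underline G_0$,

$$\underline G=\Pi\underline G'-\Pi\underline G_1+\underline G_1$$

and the bound follows. ∎

For $N=3$, Theorem 1 and Lemma 5 give (5) when $m\ge C_3\sqrt r$. For smaller $m$, (5) is trivial once its constant is large enough. This proves Theorem 2 for three-way arrays.

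### 5.2. Arrays with more than three modes

For $N\ge4$ the partition rank in (3) must be converted into slice rank. This is possible because the correction term also has bounded rank.

Let $\mathbf M_p(\underline H)$ be the mode-$p$ unfolding of $\underline H$ multiplied by its conjugate transpose. The following consequence of Derksen's results [21] is used. For a non-zero complex $N$-way array, the supremum of

$$\min_p\ \|\underline H\|_{\rm F}^2\big/\|\mathbf M_p(\underline H)\|_2$$

over invertible changes of basis in the modes equals the $G$-stable rank, which is at least $\operatorname{srank}(\underline H)/N$.

**Lemma 6.** Let $N\ge4$, and let the complex array $\underline H$ have rank at most $r$. Suppose that every linear combination $\underline H(\mathbf z)$ of its last-mode slices has slice rank at most $\phi$. Then $\operatorname{srank}(\underline H)\le C_N\sqrt{r\phi}$.

*Proof.* Assume $\underline H\ne0$, and put $\sigma=\operatorname{srank}(\underline H)/(2N)$. After changes of basis, $\|\underline H\|_{\rm F}=1$ and $\|\mathbf M_p(\underline H)\|_2\le1/\sigma$ for all $p$. Put $\theta=16N^2r/\sigma^2$. Since $\sigma\le r$, we have $\theta\ge1/\sigma$.

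Fix $p<N$, and choose another mode $q<N$. The singular value decomposition that separates the modes $p,N$ from the others reads

$$\underline H=\sum_\nu\sqrt{\mu_\nu}\ \mathbf Y_\nu\otimes\mathbf Z_\nu$$

Arrange $\mathbf Y_\nu$ as a matrix with rows in mode $p$ and columns in mode $N$. Arrange $\mathbf Z_\nu$ with columns in mode $q$ and rows in the remaining modes. Then $\sum\mu_\nu\mathbf Y_\nu\mathbf Y_\nu^*=\mathbf M_p(\underline H)$, and $\sum\mu_\nu\mathbf Z_\nu^*\mathbf Z_\nu$ is the complex conjugate of $\mathbf M_q(\underline H)$.

Let $\underline H'$ contain the terms with $\mu_\nu>\theta$, and let $\underline H''$ contain the others. Unfold with the modes $q,N$ as columns. By the Cauchy–Schwarz inequality for operators, this unfolding of $\underline H'$ has spectral norm at most

$$\Big\|\sum_{\mu_\nu>\theta}\mu_\nu\mathbf Y_\nu\mathbf Y_\nu^*\Big\|_2^{1/2}\ \Big\|\sum_{\mu_\nu>\theta}\mathbf Z_\nu^*\mathbf Z_\nu\Big\|_2^{1/2}\le\frac1{\sigma\sqrt\theta}$$

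The same unfolding of $\underline H$ has rank at most $r$, and hence nuclear norm at most $\sqrt r$. Therefore

$$\|\underline H'\|_{\rm F}^2=\langle\underline H,\underline H'\rangle\le\frac{\sqrt r}{\sigma\sqrt\theta}=\frac1{4N}\tag{14}$$

Let $\mathbf z$ be a standard complex Gaussian vector. The formula for its fourth moments gives

$$\mathrm E\,\|\mathbf M_p(\underline H''(\mathbf z))\|_{\rm F}^2=\|\mathbf M_p(\underline H'')\|_{\rm F}^2+\sum_{\mu_\nu\le\theta}\mu_\nu^2\le\frac1\sigma+\theta\le2\theta\tag{15}$$

Every orthogonal projection $Q_p$ of rank at most $\phi$ in mode $p$ satisfies

$$\|Q_p\underline H(\mathbf z)\|_{\rm F}^2\le2\|\underline H'(\mathbf z)\|_{\rm F}^2+2\sqrt\phi\ \|\mathbf M_p(\underline H''(\mathbf z))\|_{\rm F}\tag{16}$$

By hypothesis, for each $\mathbf z$ there are such projections with $\prod_{p<N}(1-Q_p)\,\underline H(\mathbf z)=0$. They commute, so $\|\underline H(\mathbf z)\|_{\rm F}^2\le\sum_p\|Q_p\underline H(\mathbf z)\|_{\rm F}^2$. Insert (16), take expectations, and use (14) and (15):

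$$1\le\tfrac12+2N\sqrt{2\phi\theta}$$

Hence $\sigma^2\le512N^4r\phi$. ∎

**Lemma 7.** Let an $N$-way array $\underline H$ over $\mathbb F$ have rank at most $r$ and partition rank at most $\rho\le r$. Then

$$\operatorname{srank}(\underline H)\le C_N\,r\,(\rho/r)^{2^{3-N}}$$

*Proof.* The real vectors of a complex subspace of codimension $\delta$ form a real subspace of codimension at most $2\delta$. It is therefore enough to treat $\mathbb F=\mathbb C$. The case $N=3$ is trivial.

Let $N\ge4$, and take a partition decomposition with at most $\rho$ terms. Some terms may have a factor that involves the last mode alone. Restrict the last mode to the common kernel of these factors. This lowers the slice rank by at most $\rho$.

After the restriction, every $\underline H(\mathbf z)$ is an $(N-1)$-way array with rank at most $r$ and partition rank at most $\rho$. By induction, its slice rank is at most $\phi=C_{N-1}\,r(\rho/r)^{2^{4-N}}$. Lemma 6 now gives $\operatorname{srank}(\underline H)\le\rho+C_N\sqrt{r\phi}$, as required. ∎

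*Proof of Theorem 2.* Let $s=\operatorname{rank}(\underline X)\le r$. By Lemma 1 we may assume $s\ge m$. If $m\ge Cr^{1/(N-1)}$, then $m_0/m\le1/C$ and $1/m_0\le C^{-1/(N-1)}$.

For large $C$, Theorem 1 thus gives $\underline G'$ of rank at most $s$ for which $\operatorname{prank}(\underline G-\underline G')/r$ is as small as desired. Also $\operatorname{rank}(\underline G-\underline G')\le2r$. By Lemma 7, $C=C(N,\Delta,\epsilon)$ can be chosen so that $\operatorname{srank}(\underline G-\underline G')\le\epsilon r/(2\Delta)$. Lemma 5 then gives $r\le s+\epsilon r$. ∎

## 6. SUPERPOSITIONS OF DEGENERACIES

A *generic superposition of size $n$* of several cores is a generic compression of size $n$ of their direct sum. In other words, each core is given its own generic loading vectors of length $n$, and the resulting arrays are added. In this section all loading vectors are real. Theorem 2 reduces the rank problem to that of the direct sum.

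### 6.1. Two-factor cores

Paatero's family of cores [3] is

$$\underline G(h)=\left(\begin{array}{cc|cc}0&1&1&0\\1&0&0&h\end{array}\right)$$

The real rank is 2 for $h>0$ and 3 for $h\le0$. For $h=0$ the border rank is 2, and for $h<0$ the complex rank is 2.

**Corollary 1.** Let $\underline X$ be a generic superposition of size $n$ of $\underline G(h_1),\dots,\underline G(h_k)$, where $k_+$ of the parameters are positive. Then its real rank satisfies

$$3k-k_+-C_3\,k^{3/2}/n\ \le\ \operatorname{rank}(\underline X)\ \le\ 3k-k_+$$

*Proof.* The core $\underline G(h)$ is the multiplication table of $\mathbb R[x]/(x^2-h)$. The direct sum is therefore the table of an algebra of dimension $2k$ with $k+k_+$ maximal ideals. By the Alder–Strassen theorem [22], the rank of an associative algebra is at least twice its dimension minus the number of its maximal two-sided ideals. Thus the direct sum has rank exactly $3k-k_+$. Apply (5) with $\Delta=2$. ∎

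Take $k=\lfloor cn^2\rfloor$ with $c$ small. If all parameters are zero, the rank exceeds the border rank by a constant times $n^2$. If all are negative, the real rank exceeds the complex rank by a constant times $n^2$.

### 6.2. Larger three-way cores

The standard substitution argument is needed. Suppose that $k$ slices in one mode are linearly independent. In any decomposition, the corresponding $k$ rows of the factor matrix are independent. Adding combinations of them to the other rows clears $k$ columns of those rows. Hence the other slices, modified by combinations of the $k$ slices, form an array whose rank is smaller by at least $k$.

Paatero's three-factor core $\underline G^*$ has rank 5 and border rank 3 [3]. The combination of its slices with weights $1,\beta,\gamma$ is

$$\begin{pmatrix}\beta&1&0\\\gamma&0&1\\1&0&0\end{pmatrix}$$

which is always non-singular. In the direct sum of $k$ copies, eliminate the $2k$ second and third slices, and add up the remaining slices. The result is a non-singular matrix of order $3k$. The direct sum therefore has rank $5k$. By (5), its generic compression of size $n$ has rank $5k-O(k^{3/2}/n)$, while its border rank is at most $3k$.

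Zuiddam's ratio can also be carried over to ranks of quadratic order.

**Corollary 2.** For each $\epsilon>0$ there is $c>0$ with the following property. For all large $n$, there are an integer $R\ge cn^2$ and a real $n\times n\times n$ array with real border rank at most $R$ and complex rank at least $(3-\epsilon)R$.

*Proof.* Bläser [23] proved that a finite-dimensional unital associative complex algebra $\mathcal A$ with radical $\mathfrak r$ has rank at least

$$\dim\mathcal A-\dim\mathfrak r^{2j-1}+2\dim\mathfrak r^{j}\qquad(j\ge1)$$

For $\mathcal A=\mathbb C[x_1,\dots,x_q]/(x_1^2,\dots,x_q^2)$ and a suitable $j$, this is at least $(3-o(1))2^q$ [9]. All three dimensions are multiplied by $k$ when $\mathcal A$ is replaced by the product of $k$ copies.

The table of $\mathcal A$ is the $q$th Kronecker power of $\underline G(0)$, so its real border rank is at most $2^q$. Fix $q$ large, and let $k$ be the integer part of a small constant times $n^2$. Apply Theorem 2 over $\mathbb C$ with $\Delta=2^q$, and take $R=2^qk$. ∎

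### 6.3. Arrays with $N$ modes

Let $\underline W_N$ be the $2\times\dots\times2$ array whose element is 1 when exactly one index equals 2, and 0 otherwise. Thus $\underline W_3=\underline G(0)$. It is the limit of the two-factor arrays $\big((\mathbf e_1+\eta\mathbf e_2)^{\otimes N}-\mathbf e_1^{\otimes N}\big)/\eta$ as $\eta\to0$.

**Corollary 3.** For each $N\ge3$ and $\epsilon>0$ there is $c>0$ with the following property. If $k\le cn^{N-1}$, then a generic superposition of size $n$ of $k$ copies of $\underline W_N$ has real border rank at most $2k$ and complex rank at least $(N-\epsilon)k$. The same holds for the symmetric array obtained by using one generic loading matrix in all modes.

Consequently, for fixed $N$, the largest difference between rank and border rank of an $n\times\dots\times n$ array is $\Theta(n^{N-1})$, over both $\mathbb R$ and $\mathbb C$.

*Proof.* In the last mode of $\underline W_N^{\oplus k}$, eliminate the $k$ slices of rank one, and add up the other slices. The result is a direct sum of $k$ arrays $\underline W_{N-1}+\beta\,\mathbf e_1^{\otimes(N-1)}$, with various $\beta$. Each becomes $\underline W_{N-1}$ after a change of basis in one mode. Hence

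$$\operatorname{rank}(\underline W_N^{\oplus k})\ge k+\operatorname{rank}(\underline W_{N-1}^{\oplus k})$$

The matrix $\underline W_2^{\oplus k}$ has rank $2k$, so $\underline W_N^{\oplus k}$ has rank $Nk$. Theorem 2 applies with $\Delta=N-1$.

In the symmetric case, restrict the $N$ modes to disjoint sets of $\lfloor n/N\rfloor$ indices. This subarray is a generic compression, so the same bound holds with a smaller $c$.

Finally, take $\epsilon=1/2$ and $k=\lfloor cn^{N-1}\rfloor$ to obtain a difference of order $n^{N-1}$. No rank exceeds $n^{N-1}$. ∎

The approximating factors in the symmetric case are themselves symmetric. Hence, for forms of fixed degree $N\ge3$ in $n$ variables, the largest difference between Waring rank and border Waring rank over $\mathbb C$ is also at least a constant times $n^{N-1}$.

## 7. CONCLUSIONS

It was shown that an exact $s$-factor model of a generic compression, of size well above $s^{1/(N-1)}$, yields an $s$-factor model of the core up to a correction of small partition rank. For cores with slices of bounded rank, the rank of the array can therefore be read from the core, up to a factor $1-\epsilon$, for ranks up to a constant fraction of the maximum.

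In particular, generically superposed copies of the degenerate cores of Section 6 keep almost all of their excess rank, although their loading vectors are heavily linearly dependent. This determines the order of the largest possible gap between rank and border rank.

The results are asymptotic, and the constants have not been optimized. Three questions are left open. The first is whether the lower bound in Corollary 1 can be replaced by the exact value when $k\le cn^2$. The second is whether Theorem 1 has an analog for border rank. The third is whether, for three-way arrays, the correction can be reduced to slice rank $O(s/m)$ if $O(s)$ factors are allowed.
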